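# Memoryless Scheduling with Single-bit State Feedback on Arbitrary Conflict Graphs: Guaranteed Throughput to within a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-power wireless networks can afford little signalling, which motivates scheduling from one bit per queue: empty or nonempty. Mohan, Gopalan and Kumar showed that such *queue nonemptiness-based* (QNB) policies can be throughput-optimal on short paths and on certain clusters of cliques. We study what they can guarantee on an arbitrary conflict graph $G$. Policies are stationary and memoryless, may randomize, and do not know the arrival rates. Traffic need only obey a strong law of large numbers.

The answer is governed by a number $\sigma(G)\in(0,1]$, which measures how well the network load can be estimated with one linear measurement per link. The largest fraction of the capacity region on which a QNB policy can guarantee rate stability lies between $\sigma(G)/2$ and $\sigma(G)$, and it equals one if and only if $\sigma(G)=1$. In particular:

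- for the worst graph on $n$ links, this fraction lies between $1/\sqrt{2n}$ and $4/\sqrt n$;
- for the $N\times N$ input-queued switch, it lies between $\frac12+\frac1{2N}$ and $\frac12+\frac1N$;
- reporting queue lengths up to any fixed cap, instead of one bit, raises it by at most a factor of two.

The lower bounds also give strong stability under Bernoulli and finite-state Markov arrivals. The upper bounds use traffic that is correlated across links and time, and are not claimed for Bernoulli arrivals.

## I. Introduction

A battery-powered sensor has little memory and pays for every control message. A scheduler for a network of such devices should therefore use little state information. It should also work without advance knowledge of the traffic, which may be highly correlated because one event can trigger many sensors.

The usual model is that of Tassiulas and Ephremides [2]. Queues sit at the vertices of a conflict graph, and an independent set is served in each slot. Their MaxWeight policy is throughput-optimal, but it needs all queue lengths. Continuing the study of occupancy-based rules in [3], Mohan, Gopalan and Kumar [1] gave throughput-optimal policies that need only the set of nonempty queues. Their proofs cover paths with up to nine queues, linear arrays of up to five cliques, and stars of cliques. They leave open longer paths, more general arrivals, general conflict graphs, and the existence of graphs on which all such policies fail.

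A second line of work proves fractional guarantees for particular occupancy-based rules, under any traffic obeying a strong law. Maximal matchings attain half the capacity of a switch [4]. Maximal scheduling attains a fraction $1/d$ when no neighborhood contains more than $d$ independent links [5]. Li and Negi [6] showed that, with static priorities, only neighbors of higher priority need be counted. Their bound already gives rate stability at all loads below one on chordal graphs, and hence on all paths.

The corresponding negative results also concern particular rules: maximal scheduling [5], a given priority order [6], and maximum size matching [7], [8]. They do not exclude a much better use of the same bits.

To see what might limit every rule, take $k$ groups of $k$ links, where two links conflict exactly when they belong to different groups. Suppose each group shows one nonempty queue. That queue may hold a long backlog, in which case it needs a large share of the slots. Or it may hold one packet, with the next packet due at another link of the group, in which case it would be more efficient to wait and serve the group together. The occupancy bits look the same in both cases. How much throughput does this ambiguity cost? We answer this question, up to a factor of two, for every conflict graph.

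### A. Our Contributions and Organization

- We define the parameter $\sigma(G)$ and state the main result, Theorem 1, in Sec. III.
- We replace Property $\mathcal P$ of [1] by a weighted condition that applies to every graph, and prove that it gives stability at loads below $\sigma(G)/2$ (Sec. IV). The factor two disappears when $\sigma(G)=1$.
- We prove that no stationary memoryless policy guarantees stability beyond load $\sigma(G)$, even if it sees queue lengths up to a fixed cap (Sec. V).
- We recover throughput optimality on the networks of [1], at every size and with general arrivals (Sec. VI).
- We derive the bounds for the worst graph and for the switch. We also obtain a constant guarantee on a class of graphs where the guarantee of [6] tends to zero (Sec. VII).

## II. The Scheduling Problem: Model and Notation

### A. Queues and Policies

Let $G=(V,E)$ be a conflict graph with $n$ vertices, one per queue. In slots $t=0,1,\dots$ the backlog evolves as
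$$Q(t+1)=Q(t)-D(t)+A(t+1).$$
Here $A(t)\in\mathbb Z_+^V$ counts arrivals, and $D(t)$ is the indicator vector of an independent set of nonempty queues. For $z\in\mathbb R_+^V$ we write $z(S)=\sum_{v\in S}z_v$, $|z|=z(V)$ and $\operatorname{supp}z=\{v:z_v>0\}$. The unit vector at $v$ is $e_v$.

For an integer $B\ge1$, a *$B$-level policy* observes $y(t)=(\min\{Q_v(t),B\})_{v\in V}$. Conditionally on the entire history, it draws $D(t)$ from a distribution that depends only on $y(t)$. The mean of this distribution is denoted by $x(y(t))$. The policy may depend on $G$, but not on the traffic.

A *QNB policy* is a $1$-level policy. For such a policy we identify the observation with the set $U$ of nonempty queues and write $x(U)$. The deterministic QNB policies are the stationary policies of [1].

For every policy, $Y(t)=\sum_{s<t}\big(D(s)-x(y(s))\big)$ is a martingale with bounded increments. Hence
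$$Y(t)/t\to0\quad\text{a.s.}\tag{1}$$

### B. Capacity Region and Load

The capacity region $\Lambda$ is the convex hull of the indicator vectors of independent sets [2]. Let
$$\Lambda^*=\{w\in\mathbb R_+^V:\ w(S)\le1\text{ for every independent set }S\}.$$
The *load* of $z\in\mathbb R_+^V$ is
$$\chi(z)=\min\{\rho\ge0:z\in\rho\Lambda\}=\max_{w\in\Lambda^*}w\cdot z,\tag{2}$$
where the second equality is linear programming duality. The function $\chi$ is monotone, subadditive and positively homogeneous. It satisfies $\chi(z)\le|z|$, with equality when $\operatorname{supp}z$ is a clique.

### C. Traffic and Performance Metrics

Traffic is *admissible with rate $\lambda$* if $t^{-1}\sum_{s=1}^tA(s)\to\lambda$ a.s., where $\lambda$ is a constant vector. It may be correlated in any way and may react to past departures.

Traffic is *Markovian* if it is independent of the scheduler's randomization and is either i.i.d. over time with finite variances or a function of a finite irreducible Markov chain. This includes the Bernoulli traffic of [1].

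The system is *rate stable* if $Q(t)/t\to0$ a.s. It is *strongly stable* if
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|Q(t)|<\infty.$$
Our stability results hold from every initial backlog. Our instability results start from the empty system.

Following [5], [6], we measure a policy by the fraction of $\Lambda$ that it guarantees.

**Definition.** The *QNB efficiency* $\gamma(G)$ is the supremum of the numbers $\rho\le1$ for which some QNB policy is rate stable under all admissible traffic with $\chi(\lambda)<\rho$.

## III. Local Tests and the Main Theorem

Suppose each link $u$ estimates the load of a demand vector $z$ by a fixed linear form $w_u\cdot z$. No link may overestimate, and only links with positive demand may report.

**Definition.** A *local test* is a family $w=(w_u)_{u\in V}$ of vectors in $\Lambda^*$. It is *$\theta$-accurate* if
$$\max_{u\in\operatorname{supp}z}w_u\cdot z\ \ge\ \theta\,\chi(z)\qquad\text{for all nonzero }z\in\mathbb R_+^V.\tag{3}$$
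It is *symmetric* if $w_u(v)=w_v(u)$ for all $u,v$. We denote by $\sigma(G)$ the largest $\theta$ for which a $\theta$-accurate test exists.

The largest value exists because $\Lambda^*$ is compact and (3) is a closed condition on $(w,\theta)$. By (2), $\sigma(G)\le1$. The test $w_u=e_u$ gives $\sigma(G)\ge1/n$.

Tests built from neighborhood sums are known in admission control as row constraints [9], and weighted interference matrices are used for scheduling in [10]. Here the weights are optimized, and the optimum bounds all QNB policies.

**Theorem 1.** *Let $G$ be any conflict graph and let $\sigma=\sigma(G)$.*

*(a) There is a QNB policy with the following properties under all admissible traffic.*

- *If $\chi(\lambda)<\sigma$, then a.s. every queue is empty infinitely often.*
- *If $\chi(\lambda)<\sigma/2$, or if $\chi(\lambda)<\sigma=1$, the system is rate stable. If the traffic is also Markovian, the system is strongly stable.*

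*(b) Let $\rho>\sigma$ and $B\ge1$. For every $B$-level policy there is admissible traffic, with bounded arrivals and $\chi(\lambda)<\rho$, under which some queue grows linearly a.s. This traffic reacts to past departures.*

*(c) Let $\rho>\sigma$. For every QNB policy there is a bounded deterministic arrival sequence, admissible with $\chi(\lambda)<\rho$, under which the system is not rate stable.*

*Consequently,*
$$\sigma(G)/2\ \le\ \gamma(G)\ \le\ \sigma(G),$$
*and $\gamma(G)=1$ if and only if $\sigma(G)=1$.*

*Remark.* Under admissible traffic, parts (a) and (b) make $\sigma(G)$ the exact threshold for guaranteeing that each queue empties infinitely often, whatever the value of $B$. Part (c) shows that the upper bound on $\gamma(G)$ survives if traffic is not allowed to react to the scheduler.

Both directions of the proof use the following correspondence between tests and schedules.

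**Lemma 2.** *Let $\theta>0$. A test $w$ is $\theta$-accurate if and only if, for every nonempty $U\subseteq V$, there is $\xi(U)\in\Lambda$ supported in $U$ such that*
$$w_u\cdot\xi(U)\ge\theta\qquad\text{for all }u\in U.\tag{4}$$

*Proof.* Assume (3) and fix $U$. Consider the symmetric two-player game with strategy set $U$, in which playing $u$ against $v$ costs $w_u(v)$. Every finite symmetric game has a symmetric mixed equilibrium [11]. So there are a probability vector $z$ on $U$ and a number $c$ such that $w_u\cdot z\ge c$ for all $u\in U$, with equality on $\operatorname{supp}z$. By (3), $c\ge\theta\chi(z)$. Thus $\xi(U)=z/\chi(z)$ satisfies (4).

Conversely, assume (4), and suppose that (3) fails for some $z$ with support $U_0$. After scaling $z$, we have
$$\chi(z)>1\qquad\text{and}\qquad w_u\cdot z<\theta\quad\text{for all }u\in U_0.$$
For $p\in[0,1]^{U_0}$, form a random set $U\subseteq U_0$ by including each $u$ independently with probability $p_u$. Put $\xi(\emptyset)=0$ and $\bar\xi(p)=\mathbb E\,\xi(U)\in\Lambda$. By Brouwer's theorem, the continuous map
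$$p\mapsto\Big(\min\big\{1,\,(p_u+z_u-\bar\xi_u(p))^+\big\}\Big)_{u\in U_0}$$
has a fixed point $p$.

No coordinate of $p$ is zero, since $p_u=0$ would give $\bar\xi_u(p)=0<z_u$. Therefore $\bar\xi(p)\le z$, with equality in each coordinate where $p_u<1$. If some $p_u=1$, then $u\in U$ surely, and
$$\theta\le w_u\cdot\bar\xi(p)\le w_u\cdot z<\theta,$$
which is impossible. Hence $z=\bar\xi(p)\in\Lambda$, contradicting $\chi(z)>1$. ∎

The first half of this proof is a weighted analogue of the existence of fractional kernels in digraphs [12].

## IV. QNB Scheduling from a Local Test

**Definition.** Let $w$ be a test and let $0<\theta\le1$. A QNB policy has *property $\mathcal P(w,\theta)$* if $w_u\cdot x(U)\ge\theta$ whenever $u\in U$.

A nonempty queue need not be served under this condition. It only requires enough service for the queues that its test measures. Property $\mathcal P$ of [1] asks that every nonempty adjacent pair on a path have a departure. It implies $\mathcal P(w,1)$, with $w_u$ the indicator of an edge containing $u$.

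**Lemma 3.** *Suppose a policy has property $\mathcal P(w,\theta)$, and the traffic is admissible with load $\rho=\chi(\lambda)<\theta$. Then a.s. every queue is empty infinitely often. Suppose also that one of the following holds:*

1. *$\rho<\theta/2$;*
2. *$\theta=1$;*
3. *$w$ is symmetric.*

*Then the system is rate stable, and it is strongly stable if the traffic is Markovian.*

Put $a=\theta-\rho>0$. Call a Lipschitz function $q:[0,\infty)\to\mathbb R_+^V$ a *fluid path* if, for all $s\le t$ and all $u$,
$$q(t)\le q(s)+\lambda(t-s),\tag{5}$$
$$w_u\cdot q(t)\le w_u\cdot q(s)-a(t-s)\quad\text{whenever }q_u>0\text{ on }(s,t).\tag{6}$$
We use the following form of the standard fluid criterion [4], [13]. It is proved in Appendix A.

**Lemma 4.** *Assume $\mathcal P(w,\theta)$ and $\rho<\theta$. Suppose there is $T_0$ such that every fluid path has $q(t)=0$ for $t\ge T_0|q(0)|$. Then the system is rate stable, and it is strongly stable if the traffic is Markovian.*

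*Proof of Lemma 3.* On the event that queue $u$ is nonempty from some slot onwards, (1) and $\mathcal P(w,\theta)$ give, a.s.,
$$\limsup_{t\to\infty}w_u\cdot Q(t)/t\le w_u\cdot\lambda-\theta<0.$$
So this event has probability zero.

For the remaining claims we verify the hypothesis of Lemma 4. Let $q$ be a fluid path and put $F(t)=\chi(q(t))$. By (2), $w_u\cdot q(t)\le F(t)$ for all $u$.

*Case 1.* Here $\kappa=\rho/a<1$. We bound busy periods by the backlog and then the backlog by busy periods, in the spirit of [14]. We claim that
$$F(t)\le\kappa\max_{t_0\le s\le t}F(s)\qquad\text{whenever }t>t_0+F(t_0)/a.\tag{7}$$
Let $H$ be this maximum. Each $q_u$ vanishes somewhere in $(t_0,t)$, since otherwise (6) would make $w_u\cdot q(t)$ negative. Let $s_u$ be its last zero in $[t_0,t]$. By (6),
$$a(t-s_u)\le w_u\cdot q(s_u)\le H.$$
By (5), $q_u(t)\le\lambda_uH/a$. This holds for every $u$, so $F(t)\le\chi(\lambda)H/a=\kappa H$, proving (7).

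Put $H_0=2F(0)$. For $t\le F(0)/a$, (5) gives $F(t)\le F(0)+\rho t\le H_0$. At later times, (7) with $t_0=0$ shows that $F$ cannot attain a positive running maximum. Hence $F\le H_0$ at all times.

Now define $\tau_0=0$ and $\tau_{j+1}=\tau_j+\kappa^jH_0/a$. Induction using (7) and continuity gives $F\le\kappa^jH_0$ on $[\tau_j,\infty)$. Since $\tau_j\to H_0/(a-\rho)$, we can take $T_0=2/(\theta-2\rho)$.

*Case 2.* By Lemma 2, $w$ is $1$-accurate. If $t>0$ and $F(t)>0$, there is therefore a queue $u$ with $q_u(t)>0$ and $w_u\cdot q(t)=F(t)$. For $s<t$ close enough to $t$, (6) gives
$$F(s)\ge w_u\cdot q(s)\ge F(t)+a(t-s).$$
Thus the Lipschitz function $F$ has derivative at most $-a$ almost everywhere on $\{F>0\}$. Take $T_0=1/a$.

*Case 3.* Let $L=\sum_uq_u\,(w_u\cdot q)$. All weights are at most one, and property $\mathcal P(w,\theta)$ for $U=\{u\}$ gives $w_u(u)\ge\theta$. Hence $\theta\sum_uq_u^2\le L\le|q|^2$. By symmetry and (6), almost everywhere,
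$$L'=2\sum_uq_u\,(w_u\cdot q')\le-2a|q|\le-2a\sqrt L.$$
It follows that $\sqrt{L(t)}\le(|q(0)|-at)^+$. Take $T_0=1/a$. ∎

*Proof of Theorem 1(a).* Choose a $\sigma$-accurate test $w$, and let $\xi(U)$ be given by Lemma 2. Since $\xi(U)\in\Lambda$ is supported in $U$, it is the mean of a distribution on independent subsets of $U$. Use this distribution when the set of nonempty queues is $U$. The resulting policy has property $\mathcal P(w,\sigma)$, so Lemma 3 applies. ∎

## V. The Limits of Memoryless Scheduling

Fix a $B$-level policy. A source that replaces every departing packet can freeze the policy's observation. By alternating between observations, it can produce a mixture of the corresponding service vectors. We show that some mixture has load at most $\sigma(G)$ and keeps one queue at the cap throughout. The policy cannot see additional packets sent to that queue.

The source cannot produce every observation, because a queue shrinks only when the policy serves it. Let $\mathcal R$ be the smallest set of observations that contains $B\mathbf1$ and satisfies
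$$y\in\mathcal R,\quad x_v(y)>0\quad\Longrightarrow\quad y-e_v\in\mathcal R.$$
Each $y\in\mathcal R$ is thus reached from $B\mathbf1$ by a *descent* of at most $nB$ such steps. For each queue $u$, define the nonempty polytope
$$X_u=\operatorname{conv}\{x(y):\ y\in\mathcal R,\ y_u=B\}.$$

**Lemma 5.** *There are a queue $u$ and a vector $\bar x\in X_u$ with $\chi(\bar x)\le\sigma(G)$.*

*Proof.* Let $\theta=\min_u\min_{x\in X_u}\chi(x)$. We must show that $\theta\le\sigma(G)$, and may assume $\theta>0$. By (2) and the minimax theorem, for each $u$ there is $w_u\in\Lambda^*$ with
$$w_u\cdot x\ge\theta\qquad\text{for all }x\in X_u.$$

Fix a nonempty $U\subseteq V$. Start at $y=B\mathbf1$. As long as some $v\notin U$ has $x_v(y)>0$, replace $y$ by $y-e_v$. This stops, because empty queues have no departures. The final observation lies in $\mathcal R$, has $y_u=B$ for all $u\in U$, and has $x(y)$ supported in $U$.

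Consequently $\xi(U)=x(y)$ belongs to $X_u$ for every $u\in U$, and so satisfies (4). By Lemma 2, $w$ is $\theta$-accurate. ∎

Fix such $u$ and $\bar x$, and write $\bar x$ as a convex combination
$$\bar x=\sum_{j=1}^J\pi_j\,x(y^j),\qquad y^j\in\mathcal R,\quad y^j_u=B.$$
Fix a descent to each $y^j$. None of these descents lowers coordinate $u$. Given $\rho>\sigma(G)$, choose $0<\eta<\min\{1,\rho-\sigma(G)\}$ and put
$$\lambda=\bar x+\eta e_u.\tag{8}$$
Then $\chi(\lambda)\le\sigma(G)+\eta<\rho$. A *steady stream of rate $r$* will mean one that delivers $\lfloor rt\rfloor-\lfloor r(t-1)\rfloor$ packets in slot $t$.

*Proof of Theorem 1(b).* We first construct a stream of *ordinary* packets, using three operations.

- *Reset:* add enough packets to make the backlog $B\mathbf1$.
- *Step from $y$ to $y-e_v$:* replace every packet departing from a queue other than $v$, and wait for one departure from $v$.
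- *Hold:* replace every departing packet.

Replacements arrive before the next decision. A step therefore has a geometric duration with mean $1/x_v(y)$.

In round $r=1,2,\dots$, the source does the following for each $j=1,\dots,J$: it resets, follows the descent to $y^j$, and holds for $\lfloor\pi_jr\rfloor$ slots.

In the first $r$ rounds, resets and descents take $O(r)$ slots a.s., while the holds at $y^j$ take $\pi_jr^2/2+O(r)$ slots. The long-run fraction of slots spent holding $y^j$ is thus $\pi_j$. By (1), departures have rate $\bar x$. Cumulative arrivals and departures differ by at most $B$ at each queue, so ordinary arrivals also have rate $\bar x$.

Now add a steady stream of rate $\eta$ at queue $u$. That queue already shows $B$ in every slot $t\ge1$, so no observation or decision changes. The combined traffic has rate (8) and at most $B+1$ arrivals per queue per slot, and $Q_u(t)=B+\lfloor\eta t\rfloor$. ∎

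For Theorem 1(c), the source cannot observe the policy's random choices. It compensates by building buffers that absorb their fluctuations. The complete proof is in Appendix B.

## VI. Paths and Clusters of Cliques: Throughput Optimal Scheduling

A chordal graph has a vertex order in which the earlier neighbors of each vertex form a clique [15]. The associated *priority policy* scans the queues in this order. It serves each nonempty queue that has no earlier served neighbor.

**Proposition 6.** *We have $\sigma(G)=1$ for chordal graphs, for even cycles, and for graphs obtained from these by replacing vertices with cliques. On each such graph, one QNB policy is rate stable under all admissible traffic of load less than one, and strongly stable under all Markovian traffic of load less than one. On a chordal graph, the priority policy has these properties.*

*Proof.* For a chordal graph, let $w_u$ be the indicator of the clique formed by $u$ and its earlier neighbors. Whenever $u$ is nonempty, the priority policy serves a member of this clique. So it has property $\mathcal P(w,1)$, and $\sigma(G)=1$ by Lemma 2.

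An even cycle is bipartite, so $\chi(z)=\max_u(z_{u-1}+z_u)$, with indices taken cyclically. Let $w_u=e_{u-1}+e_u$. For $z\ne0$, let $u$ attain this maximum. If $z_u>0$, then $u$ verifies (3) with $\theta=1$. Otherwise $u-1$ does.

When vertices are replaced with cliques, the load of a vector equals the load, in the original graph, of its clique totals. Let each queue apply the test of its original vertex to these totals. This preserves accuracy. The stability claims follow from Lemma 3 and Theorem 1(a). ∎

*Remark.* Paths, linear arrays of cliques and stars of cliques are chordal. On a path in its natural order, the priority policy is the Top-Down policy of [1]. That policy is therefore throughput-optimal, in the strong sense used there, on paths of every length. As noted earlier, rate stability on chordal graphs also follows from [6].

## VII. General Conflict Graphs: Bounds on Efficiency

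### A. The Worst Graph on $n$ Links

**Theorem 7.** *For every $n\ge1$,*
$$\frac1{\sqrt{2n}}\ \le\ \min_{G:\,|V|=n}\gamma(G)\ \le\ \frac4{\sqrt n}.$$
*Moreover, every graph on $n$ vertices has a QNB policy that is strongly stable under all Markovian traffic of load at most $1/\sqrt{2n}$.*

*Proof.* For the lower bound, remove maximum independent sets $S_1,S_2,\dots$ successively, as in greedy coloring. Let $R_j$ be the set remaining after $j$ removals, and let $\alpha_j$ be its independence number, with $\alpha_j=0$ if $R_j$ is empty. Let $c=\min_{j\ge0}(j+\alpha_j)$, attained at $j=\ell$. For $0\le j<c$ we have $|S_{j+1}|=\alpha_j\ge c-j$. Hence $n\ge c(c+1)/2$, and $c<\sqrt{2n}$.

In each slot, the policy chooses one of the following actions.

- For each $i\le\ell$, with probability $1/c$, it serves the nonempty members of $S_i$.
- With the remaining probability $\alpha_\ell/c$, it serves one nonempty member of $R_\ell$, if there is one.

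Put $w_u=e_u$ for $u\notin R_\ell$, and $w_u=\mathbf1_{R_\ell}/\alpha_\ell$ for $u\in R_\ell$. This is a symmetric test, and the policy has property $\mathcal P(w,1/c)$. Lemma 3 gives both kinds of stability at loads below $1/c$.

For the upper bound, let $k=\lfloor\sqrt n\rfloor$. Take the complete $k$-partite graph with parts of size $k$, and add $n-k^2$ isolated vertices. Let $w$ be a $\theta$-accurate test, and let $C$ contain one vertex from each part.

Every nonempty $C'\subseteq C$ is a clique. Applying (3) to $\mathbf1_{C'}$ gives $u\in C'$ with $w_u(C')\ge\theta|C'|$. Start with $C'=C$ and remove such vertices one at a time. This yields
$$\sum_{u\in C}w_u(C)\ \ge\ \theta\,\frac{k(k+1)}2.\tag{9}$$

Now choose the vertices of $C$ independently and uniformly within their parts. Each part is an independent set, so it has $w_u$-weight at most one. Therefore
$$\mathbb E\,[\,w_u(C)\mid u\in C\,]\le1+\frac{k-1}k<2.$$
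The left side of (9) thus has mean less than $2k$. Hence $\theta<4/(k+1)<4/\sqrt n$, and Theorem 1 completes the proof. ∎

*Remark.* The conclusion of [1] suggests that queue lengths matter little when maximum weight independent sets are easy to find. For general traffic this is not so. On the graph above, MaxWeight only has to compare $k$ sums.

### B. Input-Queued Switches and Maximal Scheduling

Let $H(d,N)$ have vertex set $\{1,\dots,N\}^d$, with two vertices adjacent when they differ in exactly one coordinate. The graph $H(2,N)$ is the conflict graph of the $N\times N$ switch. The largest independent set in a neighborhood of $H(d,N)$ has size $d$.

**Theorem 8.** *For $d,N\ge2$,*
$$\frac1d\le\gamma(H(d,N))\le\frac1d+\frac{d-1}N.$$
*For the switch,*
$$\frac12+\frac1{2N}\le\gamma(H(2,N))\le\frac12+\frac1N.$$

*Proof.* The lower bound $1/d$ is that of [5]. In our notation, let $w_u$ be $1/d$ times the indicator of the closed neighborhood of $u$. This test is symmetric. Any QNB policy that serves a maximal independent set of nonempty queues has property $\mathcal P(w,1/d)$, so Lemma 3 applies.

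For the switch, the Birkhoff–von Neumann theorem says that $\chi(z)$ is the largest row or column sum of $z$. Let $w_u\cdot z$ be the average of the row sum and the column sum through $u$. This is a symmetric test. Given $z\ne0$, choose a row or column with sum $\chi(z)$, and let $u$ be its largest entry. Then $z_u\ge\chi(z)/N$, so
$$w_u\cdot z\ge\tfrac12\big(\chi(z)+z_u\big)\ge\Big(\frac12+\frac1{2N}\Big)\chi(z).$$
Lemma 2 supplies a policy, and case 3 of Lemma 3 gives the lower bound.

For the upper bounds, let $w$ be a $\theta$-accurate test on $H(d,N)$. A *line* is a clique obtained by varying one coordinate. Neighbors of $u$ on different lines through $u$ are nonadjacent. Since $w_u\in\Lambda^*$, on at least one of these $d$ lines every vertex other than $u$ has $w_u$-weight at most $1/d$. Assign $u$ to such a line.

There are $N^d$ vertices and $dN^{d-1}$ lines, so some line is assigned a set $C$ of at least $N/d$ vertices. Applying (3) to $\mathbf1_C$ gives
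$$\theta|C|\le1+\frac{|C|-1}d.$$
Hence $\theta\le1/d+(d-1)/N$. Apply Theorem 1. ∎

Thus, on large switches under general traffic, no QNB policy improves appreciably on the guarantee of maximal matching.

### C. Links that Occupy Several Intervals

**Proposition 9.** *Suppose the edges of $G$ can be oriented so that every closed in-neighborhood $N^-[u]$ has independence number at most $k$. Then $\sigma(G)\ge1/(2k)$ and $\gamma(G)\ge1/(4k)$.*

*Proof.* Use the test $w_u=\mathbf1_{N^-[u]}/k$. By scaling, it suffices to show that $\chi(z)\le2$ whenever $z(N^-[u])\le1$ for all $u\in\operatorname{supp}z$. We use the averaging argument of [16]. Write $N[u]$ for the closed neighborhood of $u$. For every nonempty $S\subseteq\operatorname{supp}z$,
$$\sum_{u\in S}z_u\,z(N[u]\cap S)\le2\sum_{u\in S}z_u\,z(N^-[u]\cap S)\le2z(S).$$
So some $u\in S$ has $z(N[u]\cap S)\le2$.

Remove such vertices successively, starting from $\operatorname{supp}z$. In the reverse order, give each $u$ a subset of $[0,2]$ of measure $z_u$ that avoids the subsets already given to its neighbors. There is always enough room. This is a schedule of length two, so $\chi(z)\le2$. Theorem 1 gives the bound on $\gamma(G)$. ∎

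*Remark.* Suppose each link occupies at most $k$ closed intervals of spectrum, and links conflict when their intervals overlap. Orient each edge $v\to u$ so that $v$ covers a left endpoint of an interval of $u$. Then $N^-[u]$ is covered by $k$ cliques, and the proposition applies.

The guarantee of [6] can tend to zero here, even for $k=2$. Take disjoint intervals $I_1,\dots,I_m$. For $a\ne b$, let link $(a,b)$ occupy $I_a$ and a short piece of $I_b$, with all short pieces disjoint. Every link $(a,b)$ has $m-1$ independent neighbors $(c,a)$. For every priority order, the guarantee of [6] is therefore at most $1/(m-1)$, whereas Proposition 9 gives $1/8$.

## VIII. Conclusion and Future Work

Under traffic obeying a strong law, the best throughput guarantee of a stationary memoryless single-bit scheduler is determined, within a factor of two, by the accuracy of the best local test. This gives throughput optimality on the networks of [1] at all sizes, efficiency $\frac12+\Theta(1/N)$ on switches, and efficiency $\Theta(n^{-1/2})$ on the worst conflict graph.

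We have not determined whether $\gamma(G)=\sigma(G)$ always holds. We also have not determined the best efficiency under independent Bernoulli arrivals, which may be larger. Finally, the policy of Theorem 1 may use the whole occupancy vector and shared randomness. We make no claim that it can be computed efficiently or implemented with local messages on every graph.

## IX. Appendix

### A. Proof of Lemma 4

We first identify the limits of the scaled system. Consider sample paths indexed by $r\to\infty$, with $|Q(0)|/r$ bounded, along which
$$\frac1r\sum_{s\le rt}A(s)\to\lambda t,\qquad\frac1rY(\lfloor rt\rfloor)\to0\tag{10}$$
uniformly on compact time intervals. Each queue has at most one departure per slot. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $Q(\lfloor rt\rfloor)/r$ converges uniformly on compact intervals to
$$q(t)=q(0)+\lambda t-d(t),$$
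where $d$ is nondecreasing and Lipschitz. This gives (5).

If $q_u>0$ on a closed interval $[s,t]$, then for large $r$ queue $u$ is nonempty in all the corresponding slots. Property $\mathcal P(w,\theta)$ and (10) give $w_u\cdot(d(t)-d(s))\ge\theta(t-s)$. Since $w_u\cdot\lambda\le\rho$, the inequality in (6) follows. By continuity it also holds when $q_u>0$ only on $(s,t)$. Thus every limit is a fluid path.

*Rate stability.* For a fixed initial state, (10) holds a.s. by admissibility and (1). Every limit starts at zero and hence is identically zero. Therefore $Q(r)/r\to0$ a.s.

*Strong stability.* Under Markovian traffic, the backlog together with the modulating state, if any, is a Markov chain. For an initial backlog $z$, put $m(z)=\lceil T_0|z|\rceil+1$.

Take any sequence of initial states with $r=|z|\to\infty$, and realize the systems on one probability space. Then (10) holds in probability, so every subsequence has a further subsequence along which it holds a.s. Every resulting fluid path has $|q(0)|=1$ and vanishes at $T_0$. Hence $|Q(m(z))|/r\to0$ in probability.

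This ratio is bounded by $1+r^{-1}\sum_{s\le m(z)}|A(s)|$, which converges in $L^2$. So the ratio tends to zero in $L^2$. There is therefore a constant $C$ such that, from every initial state,
$$\mathbb E|Q(m(z))|^2\le\tfrac12|z|^2+C,\qquad\mathbb E\sum_{t<m(z)}|Q(t)|\le C(|z|^2+1).$$
The second inequality uses only that the mean number of arrivals per slot is bounded.

Define stopping times $\nu_0=0$ and $\nu_{j+1}=\nu_j+m(Q(\nu_j))$. The first inequality and the strong Markov property give $\sup_j\mathbb E|Q(\nu_j)|^2<\infty$. Since $\nu_T\ge T$, the second gives
$$\sum_{t<T}\mathbb E|Q(t)|\le C\sum_{j<T}\big(\mathbb E|Q(\nu_j)|^2+1\big)=O(T).\qquad∎$$

### B. Proof of Theorem 1(c)

Use $u,\bar x,\pi_j,\eta$ and $\lambda$ from Sec. V, with $B=1$. Each observation $y^j$ is now a set $U_j$ containing $u$. A step of a descent has the form $W\to W\setminus\{v\}$, where $v\ne u$ and $x_v(W)>0$. Choose $p\in(0,1]$ no larger than any of these finitely many probabilities $x_v(W)$.

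**1) A finite block of arrivals.** Fix an integer $M\ge1$, and put
$$K=MJ(n+1),\qquad\delta=\frac{(p/6)^K}{MK},\qquad b_i=(6/p)^i\delta.$$
Let $T$ be large, and suppose every queue initially holds at most $\delta T$ packets.

The block has $M$ rounds. For each $j=1,\dots,J$, a round contains one fill segment, one drop segment for each step of the descent to $U_j$, and one hold segment. There are at most $K$ segments in all. Number them $i=0,1,\dots$. Segment $i$ supplies ordinary packets as follows.

- *Fill:* for $\lceil b_iT\rceil$ slots, send two packets per slot to every queue.
- *Drop $v$ from $W$:* for $\lceil2b_iT/p\rceil$ slots, send two packets per slot to each queue in $W\setminus\{v\}$, and none elsewhere.
- *Hold $U_j$:* for $\lfloor\pi_jT/M\rfloor$ slots, send steady streams with rates $x(U_j)$.

We claim that the following statements hold with probability tending to one as $T\to\infty$, uniformly over the permitted initial backlogs.

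1. All backlogs are at most $b_iT$ at the start of segment $i$.
2. After a fill, every queue holds at least $\delta T$ packets. After a drop, the queues in $W\setminus\{v\}$ hold at least $\delta T$ packets and all others are empty.
3. Throughout a hold, the set of nonempty queues is $U_j$.

We argue by induction over the segments. A fill increases each backlog by at least $b_iT\ge\delta T$. For large $T$, it leaves each backlog at most $4b_iT\le b_{i+1}T$.

During a drop, the backlogs in $W\setminus\{v\}$ do not decrease, and queues outside $W$ stay empty. Until $v$ empties, the observation is exactly $W$, so $v$ is served with conditional probability at least $p$ in each slot. It starts with at most $b_iT$ packets. By the law of large numbers, it empties during the segment with probability tending to one. For large $T$, every backlog at the end is at most
$$b_iT+4b_iT/p+2\le b_{i+1}T.$$

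During a hold, queues outside $U_j$ receive nothing. While the observation remains $U_j$, the change in each backlog is a martingale with bounded increments plus a bounded rounding error. The segment has at most $T$ slots. Kolmogorov's inequality, applied to the stopped martingales, shows that some backlog moves by $\delta T/2$ with probability $O(n/(\delta^2T))$. Outside this event, no queue of $U_j$ empties, and all backlogs stay below $2b_iT\le b_{i+1}T$. This proves the claim.

On the event in the claim, queue $u$ is nonempty at every decision in the block. Add a steady stream of rate $\eta$ at $u$ throughout the block. On that event, this changes no decision.

By the choice of $\delta$, fills and drops together take at most $T/M$ slots for large $T$. The block therefore lasts between $T/2$ and $2T$ slots. With probability tending to one, it ends with
$$Q_u\ge\eta T/2-1.\tag{11}$$

We also need the block to follow the rate $\lambda$. The holds of a complete round supply $\bar x$ times their total length, up to an error $O(J)$ in each coordinate. The holds of an incomplete round take at most $T/M$ slots. Fills and drops contribute an error of at most $2T/M$. Hence, for large $T$, the arrivals in any initial portion of the block differ from $\lambda$ times its length by at most $4T/M$ in each coordinate.

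**2) Joining the blocks.** Suppose, for a contradiction, that the policy is rate stable for every deterministic arrival sequence with rate $\lambda$ and at most three arrivals per queue per slot.

We define such a sequence inductively. Put $t_0=0$, and suppose arrivals have been specified up to time $t_{M-1}$. Continue with steady streams of rate $\lambda$. If these continued forever, our assumption would give $Q(t)/t\to0$ a.s. We can therefore choose a deterministic time $T_M\ge M(t_{M-1}+1)$ so large that:

- with probability at least $3/4$, all backlogs at time $T_M$ are at most $\delta T_M$, where $\delta$ is the value associated with $M$;
- the estimates of part 1 apply with $T=T_M$, and (11) holds with probability at least $2/3$ from every such backlog.

After time $T_M$, insert the block with parameters $M$ and $T_M$. Let $t_M\le3T_M$ be the time at which it ends.

The resulting sequence is deterministic and has at most three arrivals per queue per slot. For $T_M\le t<T_{M+1}$, its cumulative arrivals differ from $\lambda t$, in each coordinate, by at most
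$$3t_{M-1}+\frac{4T_M}M+2\le\frac{7t}M+2.$$
So the sequence has rate $\lambda$. However, for every $M$,
$$\mathbb P\big(Q_u(t_M)\ge\eta t_M/6-1\big)\ge\tfrac12.$$
Thus $Q(t)/t$ does not tend to zero even in probability, a contradiction. ∎
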